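# Learning from a single basin of attraction: the best case under bounded in-degree

Claude

*Autonomous unpublished manuscript*

**Abstract** Learning from basins of attraction (LFBA) infers a logic program from orbits of a Boolean network, so that few initial states have to be prepared. We study the largest possible saving for *robust* networks, in which every orbit ends in the same fixed point. Let the network have $n$ nodes and fixed in-degree $k$, with $n$ large. For every $k$ above an absolute constant $C$, we construct a robust network in which one orbit visits all but at most $2^{n/(k-C)}$ of the $2^n$ states. For every $k\ge18$, we construct a robust network whose states are all covered by $O(n^4\,2^{n/(k-1)})$ orbits. The exponent in the first bound is optimal up to a factor $1+O(1/k)$, and the second bound is optimal up to a factor $O(n^4)$.

**Keywords** Boolean networks · attractors · convergence time · learning from interpretation transition

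## 1 Introduction

Inoue, Ribeiro and Sakama [9] learn a normal logic program from transitions of its $T_P$ operator. Without an inductive bias, exact identification takes all $2^n$ transitions. Their procedure **LFBA** is meant to make this affordable: an experimenter prepares an initial state and records its whole orbit. They measure this input against the number of attractors. They also propose to design robust systems by prescribing a tree-shaped transition diagram.

How far can the number of initial states be reduced for such a system? The ideal tree is a path, since one experiment then shows every transition. However, a path through all states requires a node that reads all $n$ nodes [2], whereas nodes in models of gene regulation usually have few inputs. A network with a very long transient has to notice a very rare state and then halt. When the in-degree is bounded, every condition that a node can test holds either never or in a constant fraction of all states.

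We show that bounded in-degree nevertheless allows a diagram that is almost a path. For fixed $k$ and all sufficiently large $n$, we construct two networks of in-degree at most $k$, each with a fixed point as its only attractor.

- For $k>C$, where $C$ is an absolute constant, one orbit misses at most $2^{n/(k-C)}$ states (Theorem 1). So for every $\varepsilon>0$, a constant in-degree permits convergence time at least $2^n-2^{\varepsilon n}$.
- For $k\ge18$, all states are covered by $O(n^4\,2^{n/(k-1)})$ orbits (Theorem 2).

A short counting argument (Proposition 1) shows that neither exponent can go below $n/(k-1)$.

Section 2 gives the definitions and this yardstick. Section 3 shows how a network can react to rare states. Sections 4 and 5 prove the two theorems. Section 6 discusses related work, and Section 7 concludes.

## 2 Boolean Networks and Their Orbits

A *Boolean network* is a map $F:\{0,1\}^n\to\{0,1\}^n$. It has *in-degree at most $k$* if each coordinate of $F(x)$ depends on at most $k$ coordinates of $x$. Reading states as Herbrand interpretations, we then have $F=T_P$ for a program $P$ with at most $2^kn$ rules. The *orbit* of $x$ is $x,F(x),F^2(x),\dots$. We call $F$ *robust* if all orbits reach the same fixed point. Such networks are also called nilpotent.

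LFBA returns a program that is correct at every state on its input orbits [9]. In the absence of a bias, the successor of any other state is undetermined. We therefore consider the following numbers:

- $\mathrm{miss}(F)$ is the least number of states outside a single orbit.
- $\mathrm{cov}(F)$ is the least number of orbits that cover all states.
- $g(F)$ is the number of states without a predecessor.

The diagram of a robust network is a tree with $g(F)$ leaves. Hence $\mathrm{cov}(F)=g(F)\le \mathrm{miss}(F)+1$, and the longest convergence time is $2^n-1-\mathrm{miss}(F)$.

Bits are added modulo 2, and maps are composed from right to left. We write $\mathbf 0$, $\mathbf 1$ and $e=(1,0,\dots,0)$ for vectors of any length. For each length $m$, let $L$ be multiplication by a primitive element of $\mathrm{GF}(2^m)$, written in the basis of its powers:
$$(Lx)_0=x_{m-1},\qquad (Lx)_i=x_{i-1}+\epsilon_ix_{m-1}\quad(0<i<m),$$
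with constants $\epsilon_i$. This shift register fixes $\mathbf 0$ and permutes the other states in one cycle. Both $L$ and $L^{-1}$ have in-degree at most 2. On two vectors of coprime lengths the periods are coprime, so $L\times L$ has exactly four cycles, one through each point of $\{\mathbf 0,e\}^2$.

*Example 1* Change $L$ so that $e$ is sent to $\mathbf 0$. The diagram becomes a path. A program for it is obtained by replacing each rule for $L$ with $n$ copies, each extended by one literal that is false in $e$. All bodies have at most three literals. Thus the rule-length bias of [9, Section 5.3] permits $\mathrm{cov}(F)=1$.

A bound on the number of neighbors does not permit this. The following yardstick refines the divisibility argument of [2].

**Proposition 1** *If $F$ is not bijective and has in-degree at most $k$, where $k\ge2$, then $g(F)\ge 2^{(n-1)/(k-1)-1}$.*

*Proof* Take a minimal set $S$ of nodes such that $F(x)_S$ is not uniformly distributed for uniform $x$. Put $s=|S|$ and $\Delta(y)=|\{x:F(x)_S=y\}|-2^{n-s}$. By minimality, flipping one bit of $y$ negates $\Delta(y)$. So $\Delta$ takes some value $-D<0$ on $2^{s-1}$ patterns, and $g(F)\ge2^{s-1}D$.

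Again by minimality, $S$ cannot be split into two nonempty parts with disjoint inputs. Hence $S$ has at most $m=\min\{n,\,s(k-1)+1\}$ inputs. Since also $s\le m$, the number $2^{n-m}$ divides $D$. Therefore
$$\log_2 g(F)\ge s-1+n-m\ge \frac{m-1}{k-1}-1+\frac{n-m}{k-1}.\qquad\square$$

## 3 Reacting to Rare States

### 3.1 A Ring That Rarely Forgets

Let $w=(w_0,\dots,w_{j-1})$ with $j\ge3$ and indices modulo $j$. For $a\in\{0,1\}^j$ define
$$(T_aw)_i=\begin{cases}w_i+w_{i+1}&\text{if }a_i=1,\\ w_i+1&\text{if }a_i=0.\end{cases}$$
The map $T=T_{\mathbf 1}$ is linear with kernel $\{\mathbf 0,\mathbf 1\}$. Put $v_i=1+\binom{j-1}{i} \bmod 2$ and $Vw=w+w_0v$. Since $v_0=0$, the map $V$ is an involution.

**Lemma 1**

(a) *If $a\ne\mathbf 1$ and $2^r>j$, then $T_a^{2^r}$ is the identity, and every cycle of $T_a$ contains a state with $w_0=1$.*

(b) *$(VT)^j=0$.*

*Proof* (a) Consider the operator $Df=f\circ T_a+f$ on affine functions of $w$. It sends $w_i$ to $w_{i+1}$ or to the constant 1, according to $a_i$, and it sends 1 to 0. As some $a_i$ is zero, every coordinate is sent to 1 within $j$ applications. So $D^{j+1}=0$ and $(I+D)^{2^r}=I+D^{2^r}=I$. If $w_0$ vanished on a cycle, then so would every $D^iw_0$, including the constant 1.

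(b) By Pascal's rule, $TV=I+Q$, where
$$(Qw)_i=w_{i+1}+\tbinom{j}{i+1}w_0\quad(i<j-1),\qquad (Qw)_{j-1}=w_0 .$$
This $Q$ is a companion matrix of the polynomial $(\xi+1)^j$. Hence $(TV)^j=0$, and $VT$ is conjugate to $TV$. □

### 3.2 Subroutines

A subroutine needs extra nodes. These cannot be assumed to start at zero, because every state belongs to the diagram. The following construction accounts for all of their values.

Let $X=\{0,1\}^N$. A *loop* is a triple $(\mu,Y,\varphi)$, where $\mu$ is a permutation of $X$, the set $Y\subseteq X$ meets every cycle of $\mu$, and $\varphi$ is a permutation fixing all points outside $Y$. Let $R_\mu$ send $y\in Y$ to the first of $\mu y,\mu^2y,\dots$ that lies in $Y$, and let it fix all other points. This is a permutation, and $R_{\mu^{-1}}=R_\mu^{-1}$. The *effect* of a sequence of loops $(\mu_i,Y_i,\varphi_i)$, $1\le i\le h$, is
$$\Pi=\varphi_hR_{\mu_h}\cdots\varphi_1R_{\mu_1}.$$

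Given these loops and a map $H:X\to X$, we add $\alpha=\lceil\log_2(h+1)\rceil$ nodes that hold a *layer* $q\in\{0,\dots,2^\alpha-1\}$. Define the following maps on pairs $(q,x)$.

- $A$ applies $H$ to $x$ in layer 0 and $\mu_i$ in layer $i$ for $1\le i\le h$. It does nothing in higher layers.
- $\beta_i$ sends $(0,x)$ to $(i,x)$, and $(i,x)$ to $(0,\varphi_ix)$, for $x\in Y_i$. It fixes all other states.
- $\kappa$ permutes the layers by the cycle $h\to h+1\to\dots\to2^\alpha-1\to h$.

The *assembled network* is $F=KA$, where $K=\kappa\beta_h\cdots\beta_1$ is a permutation. Note that
$$F(0,x)=(q,H(x)),\ \text{ where $q$ depends only on which sets $Y_i$ contain $H(x)$.}\tag{1}$$
The *excursion* of $y\in X$ is the part of the orbit of $K(0,y)$ that precedes its first state in layer 0. It may be empty.

**Lemma 2** *Let $G=\Pi H$.*

(a) *The orbit of $(0,x)$ next visits layer 0 at $(0,G(x))$. Every state outside layer 0 lies on an excursion.*

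(b) *If $H(\mathbf 0)=\mathbf 0$, no $Y_i$ contains $\mathbf 0$, and every orbit of $G$ reaches $\mathbf 0$, then $F$ is robust.*

(c) *If every excursion has at most $\ell$ states, then $\mathrm{miss}(F)\le(\ell+1)(\mathrm{miss}(G)+1)$.*

*Proof* (a) An excursion treats the loops in order. It skips loop $i$ if the current point is outside $Y_i$. Otherwise it applies $\mu_i$ until the point is back in $Y_i$, and then applies $\varphi_i$. The layers above $h$ only delay each step of the last loop. So the excursion of $y$ leads to $(0,\Pi y)$.

Now take $(i,x)$ with $1\le i\le h$. Let $y'$ be the first of $x,\mu_i^{-1}x,\dots$ in $Y_i$. The effect of the first $i-1$ loops sends some $y$ to $y'$, and the excursion of $y$ contains $(i,x)$. If $i=h$, it also contains $(q,x)$ for all $q>h$.

(b) The state $(0,\mathbf 0)$ is fixed, and all orbits reach it by (a).

(c) Let $O$ be the set of states on a largest orbit of $G$. Then $|H(O)|=|G(O)|\ge|O|-1$. The corresponding orbit of $F$ thus omits $\mathrm{miss}(G)$ states of layer 0 and at most $\mathrm{miss}(G)+1$ excursions. □

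### 3.3 Testing for Zero

Let $\Sigma=\{0,1\}^3$ or $\{0,1\}^5$, and write 0 for the all-zero symbol. Divide the nodes of $X$ into a *head* $z\in\Sigma$, a *register* $x=(x_1,\dots,x_M)\in\Sigma^M$ with $M\ge1$, and the rest $y$. Fix a symbol $s\neq0$. For a permutation $\sigma$ of $\Sigma$ with $\sigma(0)=s$, let
$$\rho_\sigma(z,x_1,\dots,x_M,y)=(x_1,\dots,x_M,\sigma(z),y).$$
From any state, $\rho_\sigma$ leads into $Y=\{z\ne0\}$ within $M+2$ steps, because a zero that passes through the head becomes $s$.

**Lemma 3** *Let $\psi$ be a permutation of the pairs $(z,y)$ that fixes those with $z\in\{0,s\}$. Let $\gamma$ be a permutation of $\Sigma$ fixing 0. Put $\sigma=(0\ s)$ and $\tau=\sigma\gamma^{-1}$. Then the effect of the four loops*
$$(\rho_\sigma,Y,\psi),\quad(\rho_\sigma^{-1},Y,\mathrm{id}),\quad(\rho_\tau,Y,\psi^{-1}),\quad(\rho_\tau^{-1},Y,\mathrm{id})$$
*is the identity when $x\ne\mathbf 0$. When $x=\mathbf 0$, it applies $\gamma\psi^{-1}\gamma^{-1}\psi$ to $(z,y)$.*

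*Proof* All maps in the conclusion are trivial when $z=0$, so let $z\neq0$.

Suppose that $x_p$ is the first nonzero symbol of $x$. The first loop brings $x_p$ to the head and applies $\psi$, which leaves it nonzero. The second loop undoes the rotation. Together they apply $\psi$ to $(x_p,y)$. In the same way, the last two loops apply $\psi^{-1}$ to this pair.

Suppose that $x=\mathbf 0$. If $\sigma(z)\ne0$, the first loop stops at $(\sigma(z),s,\dots,s,y)$. The head lies outside $\{0,s\}$ both before and after $\psi$, so the second loop rotates back by the same $M+1$ steps. If $\sigma(z)=0$, the first loop stops one step later with head $s$, and $\psi$ does nothing. In both cases the first two loops apply $\sigma^{-1}\psi\sigma$ to $(z,y)$.

This argument used only $\sigma(0)=s$, so the last two loops apply $\tau^{-1}\psi^{-1}\tau$. Finally, $\sigma$ and $\psi$ have disjoint supports and commute. The two maps are therefore $\psi$ and $\gamma\psi^{-1}\gamma^{-1}$. □

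Below, *bounded* means bounded by an absolute constant.

**Corollary 1** *Take any set of at least five nodes outside the head as a register. Each of the following operations, performed only when the register is zero, is the effect of a bounded number of loops:*

(i) *applying an even permutation of $\Sigma\setminus\{0\}$ to the head;*

(ii) *applying $\lambda$ if $z=z'$ and $\lambda^{-1}$ if $z=z''$. Here $z',z''$ are distinct nonzero symbols, $\lambda$ is a permutation of the states of the remaining nodes, and $\lambda^{\pm1}$ have bounded in-degree.*

*These loops have $Y=\{z\ne0\}$, return times $O(N)$, and maps of bounded in-degree.*

*Proof* An even permutation is a product of 3-cycles. Each 3-cycle is a product of two transpositions, so it equals $\gamma\psi^{-1}\gamma^{-1}\psi$ for a transposition $\psi$ and some $\gamma$ fixing 0. For (ii), let $\psi$ apply $\lambda$ when $z=z'$, and take $\gamma=(z'\ z'')$. In both cases, choose a nonzero $s$ at which $\psi$ is trivial and use Lemma 3. If cutting the register into symbols leaves up to four bits over, let $\psi$ act only when these bits are zero. □

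## 4 Learning from One Orbit

**Theorem 1 (One orbit)** *There is an absolute constant $C$ such that, for every $k>C$ and all sufficiently large $n$, some robust network $F$ with $n$ nodes and in-degree at most $k$ has $\mathrm{miss}(F)\le2^{n/(k-C)}$.*

We gate the ring of Section 3.1 by a long counter, so that it loses information only when the counter is zero. For all other counter values the ring also runs, and its effect has to be undone.

### 4.1 Construction

The states of $X$ are triples $(u,d,w)$. Here $u=(t,c)$ consists of a bit $t$ and a vector $c\in\{0,1\}^m$, while $d\in\{0,1\}^r$ and $w=(w_0,w')\in\{0,1\}^j$. The number $\alpha$ of layer nodes will be an absolute constant, and $m$ is defined by $n=\alpha+1+m+r+j$.

Fix a block size $b\ge1$, and let $r$ be least with $2^r>n$. Let $j-1$ be the least prime that is at least $n/(b+1)+1$ and does not divide $n-\alpha-2-r$. For large $n$, that number has at most one prime divisor of this size. The prime number theorem then gives
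$$j=\frac{n}{b+1}+o(n).$$
Moreover $\gcd(m,j-1)=1$ and $(j-2)b\ge m+1$.

Split $u$ into blocks numbered $0,\dots,j-1$ of at most $b$ nodes each, with blocks 0 and 1 empty. Let $a_i(u)=1$ if block $i$ contains no 1, and $a_i(u)=0$ otherwise. Thus $a(u)=\mathbf 1$ exactly when $u=\mathbf 0$.

Let $\eta(w_0,w')=(w_0,\,w'+w_0\mathbf 1)$ and $U_u=\eta T_{a(u)}\eta$. The involution $\eta$ preserves $w_0$ and commutes with $V$. So Lemma 1(a) holds for $U_u$ when $u\ne\mathbf 0$, and
$$(VU_{\mathbf 0})^j=0,\qquad U_{\mathbf 0}\,e=\mathbf 0.\tag{2}$$

The main step is $H(u,d,w)=(u,Ld,U_uw)$. It is followed by four permutations.

- $\pi_0$: if $u=\mathbf 0$, apply $V$ to $w$.
- $\pi_1$: if $w_0=1$, exchange the values $\mathbf 0$ and $e$ of $d$.
- $\pi_2$: if $d=\mathbf 0$ and $w_0=1$, apply $L\times L$ to $(c,w')$ when $t=0$, and its inverse when $t=1$.
- $\pi_3$: the cycle $p_1\to p_2\to\dots\to p_9\to p_1$ on nine *special* states.

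The states $p_1,\dots,p_6$ are those with $u\neq\mathbf 0$, $d=\mathbf 0$, $w_0=1$ and $c,w'\in\{\mathbf 0,e\}$, in any order. The others are
$$p_7=(\mathbf 0,e,\mathbf 0),\qquad p_8=(\mathbf 0,\mathbf 0,e),\qquad p_9=(\mathbf 0,e,e).$$

Corollary 1 supplies all four permutations, as Table 1 shows. Let $F$ be the network assembled from $H$ and these loops, so that $G=\pi_3\pi_2\pi_1\pi_0H$.

**Table 1** The four operations as zero tests

| | Head | Register | Form in Corollary 1 |
|---|---|---|---|
| $\pi_0$ | $t,d_0,w_0$ | $c$ | (ii) at $001,011$, where $\lambda$ adds $(v_1,\dots,v_{j-1})$ to $w'$ |
| $\pi_1$ | $t,d_0,w_0$ | $d_1,\dots,d_{r-1}$ | (i) with $(001\ \,011)(101\ \,111)$ |
| $\pi_2$ | $t,d_0,w_0$ | $d_1,\dots,d_{r-1}$ | (ii) at $001,101$, where $\lambda=L\times L$ |
| $\pi_3$ | $t,c_0,d_0,w_0,w_1$ | all other nodes | (i) with a 9-cycle |

### 4.2 Correctness

Put $G'=\pi_2\pi_1\pi_0H$. This map preserves each of the conditions $u=\mathbf 0$ and $u\ne\mathbf 0$.

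**Lemma 4** *The states with $u\ne\mathbf 0$ form six cycles of $G'$, one through each of $p_1,\dots,p_6$.*

*Proof* On these states $\pi_0$ is trivial. Let $Z$ be the set of those with $d=\mathbf 0$ and $w_0=1$. Fix $u\ne\mathbf 0$, write $U=U_u$, and follow the permutation $\pi_1H$ from a state $(u,\mathbf 0,w)\in Z$.

Let $\nu\ge1$ be least with $(U^\nu w)_0=1$. After $\nu$ steps the state is $(u,e,U^\nu w)$. Each full period of $d$ now takes $2^r-1$ steps, and so applies $U^{2^r-1}=U^{-1}$ to the ring. At successive returns of $d$ to $e$, the ring therefore holds
$$U^{\nu-1}w,\ \dots,\ Uw,\ w.$$
Only the last of these vectors has first bit 1. At that moment $\pi_1$ restores $(u,\mathbf 0,w)$.

This cycle has length $\nu2^r$ and meets $Z$ exactly once. By Lemma 1(a), the numbers $\nu$ sum to $2^j$ as $w$ ranges over the vectors with $w_0=1$. So these cycles contain all $2^{r+j}$ states with the given $u$.

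The map $\pi_2$ permutes $Z$ and fixes the other states with $u\ne\mathbf 0$. Composing with it joins the above cycles along its own cycles on $Z$. Since $\gcd(m,j-1)=1$, there are six of those, represented by $p_1,\dots,p_6$. □

**Lemma 5** *Every orbit of $G'$ with $u=\mathbf 0$ reaches $\mathbf 0$ or $p_7$. From a state $(\mathbf 0,e,w)$, the next special state on the orbit is $p_7$.*

*Proof* From $(\mathbf 0,e,w)$, the vector $d$ stays outside $\{\mathbf 0,e\}$ until step $2^r-1\ge j$. Each step applies $VU_{\mathbf 0}$ to the ring. By (2), the ring is zero when $d$ returns, so the state is then $p_7$.

Every orbit reaches a state with $d\in\{\mathbf 0,e\}$. From $d=\mathbf 0$, it applies $VU_{\mathbf 0}$ to the ring until a step produces $w_0=1$, and $\pi_1$ then sets $d=e$. If no step produces $w_0=1$, the orbit reaches $\mathbf 0$ by (2). □

*Proof of Theorem 1* The map $G=\pi_3G'$ follows $G'$, except that an arrival at a special state is redirected to the next special state.

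Start at $p_1$. By Lemma 4, the orbit runs through all six cycles and then arrives at $p_7$. By Lemma 5, it continues to $p_8$, and $G(p_8)=\mathbf 0$ by (2). Lemma 5 also shows that $p_9$ leads to $p_8$. Every orbit of $G$ reaches $\mathbf 0$ or a special state, so every orbit reaches $\mathbf 0$. By Lemma 2(b), $F$ is robust.

The orbit of $p_1$ contains all states with $u\ne\mathbf 0$, so $\mathrm{miss}(G)\le2^{r+j}$. Excursions have length $O(n)$. For large $n$, Lemma 2(c) gives
$$\mathrm{miss}(F)=O(n^22^j)\le 2^{n/b}.$$

It remains to count inputs. Outside layer 0, a step of $F$ is a composition of boundedly many maps of bounded in-degree. In layer 0 we use (1). The coordinate $(U_uw)_i$ reads only block $i$ and $w_0,w_1,w_i,w_{i+1}$, and the other coordinates of $H$ read at most two nodes. The new layer depends only on the head nodes of $H(x)$. These read no block, because blocks 0 and 1 are empty. Hence the in-degree is at most $b+C$ for an absolute constant $C$. Take $b=k-C$. □

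**Corollary 2** *For fixed $k>C$ and large $n$, the longest convergence time of a robust network with $n$ nodes and in-degree at most $k$ lies between*
$$2^n-1-2^{n/(k-C)}\quad\text{and}\quad 2^n-2^{(n-1)/(k-1)-1}.$$

*Proof* Combine Theorem 1 with Proposition 1 and $g(F)\le\mathrm{miss}(F)+1$. □

## 5 Learning from the Fewest Orbits

The constant $C$ arises because ring nodes spend some inputs on control information. To attain the exponent $n/(k-1)$, we transmit this information through the blocks themselves. It will be garbled in most states, but the number of leaves does not depend on undoing the ring.

**Theorem 2 (Fewest orbits)** *For every fixed $k\ge18$ and all sufficiently large $n$, some robust network $F$ with $n$ nodes and in-degree at most $k$ has $\mathrm{cov}(F)=O(n^4\,2^{n/(k-1)})$.*

### 5.1 Construction

Take a prime $r$ with $\lceil\log_2n\rceil<r\le2\lceil\log_2n\rceil$. Choose $j$ between $n/(k-1)+1$ and $n/(k-1)+7$ so that $m=n-3-r-j$ satisfies $3\mid m+r-2$ and $r\nmid m$. This is possible because two values of $j$ at distance 3 meet the first condition, and $r>3$.

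The states of $X$ are triples $(c,d,w)$ of lengths $m,r,j$. The head is $z=(c_0,d_0,w_0)$. The register is
$$(d_1,\dots,d_{r-1},c_1,\dots,c_{m-1}),$$
cut into 3-bit symbols $x_1,\dots,x_M$. Let $\theta$ fix $000$ and permute the other heads by
$$001\to111\to101\to010\to110\to100\to011\to001 .$$
Number these heads $1,\dots,7$ in the order shown. Then $\theta=(1\,2\,3\,4)(4\,5\,6\,7)$. Apply Lemma 3 with $s=001$, $\psi=(4\,5\,6\,7)$, and a $\gamma$ that conjugates $\psi^{-1}$ to $(1\,2\,3\,4)$. The resulting four loops apply $\theta$ exactly when the register is zero.

Let $B$ be assembled from these loops and the map $(c,d,w)\mapsto(Lc,Ld,w)$. It has three layer nodes and is a permutation. It leaves $w_1,\dots,w_{j-1}$ unchanged, and no other node reads them.

Put $M'=\lceil(r-1)/3\rceil$. Pack as many disjoint blocks of $k-2$ consecutive nodes as possible into $x_{M'+1},\dots,x_{M-M'}$. All blocks lie in $c$, and at most $2r+k+1$ nodes of $c$ and $d$ lie outside them. There are at most $(n-j)/(k-2)\le j-1$ blocks. Assign them to distinct ring nodes other than $w_0$.

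A ring node $w_i$ has three actions: *add* $w_{i+1}$, *flip*, or *keep* its value. Its *order* depends only on $(q,z)$:

- In layer 0 the order is to add.
- In layer 1 the order is to flip if $w_0v_i+d_0=1$.
- In all other cases the order is to keep.

The *mask* of its block is all zeros for add and all ones for flip. For keep, it is the pattern $100\,100\cdots$, aligned with the symbols. Let $E$ add to each block its mask. Since $q$ and $z$ lie outside the blocks, $E$ is an involution.

The map $W$ updates all ring nodes simultaneously and changes nothing else. A node without a block obeys its order. A node with a block inspects that block in the $E$-image of the state. It adds if it sees only zeros, flips if it sees only ones, and keeps its value otherwise. We set
$$F=EBWE .$$

### 5.2 Correctness

The network $F$ is conjugate to $BW$, so we study the orbits of $BW$. A *round* is the passage from one state in layer 0 to the next.

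Outside layer 0, $W$ changes the head only when $q=1$ and $d_0=1$, and the head then stays nonzero. This can happen only before the first rotation, since the head is zero at all later states in layer 1. Hence the zero test still works, and every orbit reaches layer 0. A round replaces $(c,d)$ by $(Lc,Ld)$, changes $w$ in some way, and applies $\theta$ to the head if $(Lc,Ld)\in\{\mathbf 0,e\}^2$.

**Lemma 6** *In a round starting with $c=\mathbf 0$, every ring node obeys all its orders. Apart from the application of $\theta$, the round replaces $w$ by $VTw+(Ld)_0\mathbf 1$.*

*Proof* A node whose block is zero sees the mask and obeys. This covers all steps up to and including the first rotation. All later orders in the round are to keep.

If the register is nonzero, its first nonzero symbol is among the first $M'$. It is then rotated by at most $M'$ positions, and all blocks stay zero.

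If the register is zero, then throughout the test all its symbols but at most one are $000$ or $001$. A block has at least eight nodes, so it contains two whole symbols. After masking, one of them is $100$ or $101$. The node therefore keeps its value.

Thus the round applies $T$ and then adds $w_0v+d_0\mathbf 1$, using the new values of $w_0$ and $d_0$. This description also holds when the head is zero and the test is skipped. □

*Proof of Theorem 2* We verify the three required properties.

*Robustness.* Suppose that a round starts with $(c,d)=(\mathbf 0,e)$. The vector $d$ returns to $e$ after $2^r-1\ge j$ rounds. Since $T\mathbf 1=\mathbf 0$, Lemmas 6 and 1(b) show that the ring then holds
$$(VT)^{2^r-1}w+\mathbf 1=\mathbf 1 .$$
The head is $011$, so $\theta$ produces $(\mathbf 0,\mathbf 0,\mathbf 1)$. The next step gives the all-zero state, which is fixed.

Whatever $w$ is, $\theta$ redirects an arrival at $(e,e)$ to $(e,\mathbf 0)$, and an arrival at $(e,\mathbf 0)$ to $(\mathbf 0,e)$. As $\gcd(m,r)=1$, every state of layer 0 with $c\ne\mathbf 0$ therefore reaches the fixed point.

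Next let $(c,d)=(\mathbf 0,\mathbf 0)$. If some round produces the head $001$, then $\theta$ leads to $(e,e)$. Otherwise every round applies $VT$, and $w$ becomes zero. Finally, a state with $c=\mathbf 0$ and $d\ne\mathbf 0$ arrives at $(\mathbf 0,e)$ and is redirected to $(e,e)$ or $(\mathbf 0,\mathbf 0)$. So $F$ is robust.

*Leaves.* Since $E$ and $B$ are permutations, $g(F)=g(W)$. Fix the values of all nodes outside the ring. If the actions are known and one of them is not add, the old ring can be recovered by working backwards from that node.

Outside layer 0, the action of $w_0$ is not add, and it does not depend on $w$ because $v_0=0$. We can thus recover $w_0$, then all actions, and then $w$. In layer 0 the actions depend only on $c$, and all of them are add exactly when all blocks are zero. In that case $W$ acts as $T$, whose image omits $2^{j-1}$ vectors. Hence
$$\mathrm{cov}(F)=g(W)\le2^{2r+k+1}\cdot2^{j-1}=O(n^4\,2^{n/(k-1)}).$$

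*In-degree.* Because $E^2$ is the identity, a ring node with a block reads in $F$ only that block, itself and the next ring node. These are $k$ inputs. A ring node other than $w_0$ without a block reads at most eight nodes.

The new values of $q$ and $z$ are determined by the 14 nodes in $q,z,x_1,x_M,d_{r-1},w_1$. These include $c_{m-1}$, and none of them lies in a block. They also determine all old and new masks. A register node needs at most four further inputs: itself, the two nodes at distance three in the register, and its predecessor under $L$. So all these nodes have at most 18 inputs. □

## 6 Related Work

**Learning from transitions.** The setting, and the proposal to regard tree-shaped diagrams as robust, are due to Inoue, Ribeiro and Sakama [9]. Our bounds count initial states for a learner without a bias. They do not count observed transitions. A learner that is told the in-degree faces a different problem, for which $O(\log n)$ random transitions suffice with high probability when $k$ is fixed [1].

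**Dynamics under bounded in-degree.** The closest work is by Aracena *et al.* [2]. They prove that a non-bijective Boolean network of in-degree $k$ has at least $(n+1)/(k+1)$ states without a predecessor, which excludes a path when $k<n$. They use the shift register $L$ to obtain an orbit of length $2^n-1$, but that network is bijective and has two attractors. Their non-bijective example with only two unreachable states has an odd alphabet and in-degree about $2n/3$.

Exponentially long transients are classical for threshold networks of unrestricted in-degree [8]. Gadouleau and Richard [7] study how quickly a network on a given graph can converge to a unique fixed point. We know of no earlier family of bounded in-degree in which a single transient contains a $1-o(1)$ fraction of the states.

**Techniques.** The gated ring is modeled on Daemen's map $\chi$ [5] and its generalization by Lyu *et al.* [10]. Lemma 1(b) is an instance of pole assignment [11]. The zero test combines reversible uncomputation [4] with commutators in the manner of Barrington [3]. Joining cycles by redirecting single states is standard for shift registers [6].

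## 7 Conclusion and Future Work

For a sufficiently large constant in-degree, a robust network can show almost all of its transitions in one experiment. In the best case, the number of unseen transitions is $2^{(1/k+O(1/k^2))n}$. For each fixed $k\ge18$, the best possible number of experiments that show all transitions is $2^{n/(k-1)}$, up to a polynomial factor.

Two gaps remain. We do not know whether a single orbit of a robust network can miss only $2^{n/(k-1)+o(n)}$ states. We also do not know whether Theorem 2 holds for $3\le k\le17$, the range most relevant to gene networks.
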